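# One Inequality for Optimality and Finite Convergence of Averaging in Dynamic Time Warping Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schultz and Jain derived necessary conditions for a sample mean under dynamic time warping (DTW) and proved that DTW Barycenter Averaging (DBA) reaches these conditions in finitely many iterations. This article deduces both theorems from one inequality, which is obtained by expanding a square. A short step towards the barycenter gives the necessary conditions, and the full step gives finite convergence. The proof uses no embedding matrices, derivatives, or convexity. It applies directly to multivariate time series of different lengths, with arbitrary initialization and tie-breaking.

**Contents.** 1 Introduction · 2 Background and Related Work · 3 Analytical Properties of the Sample Mean Problem · 4 The Majorize-Minimize Mean Algorithm · 5 Comparison of Proofs · 6 Conclusion · A Proofs

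## 1 Introduction

Time series that differ in speed or phase should be aligned before they are averaged. With DTW as the alignment method, averaging a sample $x^{(1)},\dots,x^{(N)}$ means minimizing the Fréchet function

$$F(x)=\frac1N\sum_{k=1}^N \operatorname{dtw}^2\big(x,x^{(k)}\big).$$

A widely used heuristic is DBA [6]. It aligns the sample to a candidate $z$ and replaces each element of $z$ by the average of the sample elements aligned to it. We call the resulting time series $b$ a barycenter.

Schultz and Jain [8] established two theorems for this problem. The first gives necessary conditions, (C1) and (C2), for a local minimizer of $F$. The second says that DBA stops after finitely many iterations at a point that meets these conditions. We derive both from the inequality

$$F\big(z+s(b-z)\big)\le F(z)-s\,\|b-z\|^2\qquad(0\le s\le1).$$

The article contributes:

- (i) A proof of the necessary conditions, by taking $s$ small.
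- (ii) A proof of finite convergence, by taking $s=1$.
- (iii) A direct treatment of multivariate samples of variable length, for which [8] sketches a separate extension.

The conclusions are slightly stronger than those stated in [8]. The necessary conditions hold for every optimal alignment, and in this form they are also sufficient. Moreover, DBA stops exactly when its iterate does not move.

Section 2 fixes notation and reviews earlier arguments. Section 3 states the inequality and the optimality conditions, and Section 4 treats DBA. Section 5 compares the proofs, and Section 6 concludes. All proofs are in Appendix A, and none relies on a cited result.

## 2 Background and Related Work

This section defines the sample mean problem and credits the ideas that we use.

### 2.1 The Dynamic Time Warping Distance

Fix $d\ge1$ and write $[n]=\{1,\dots,n\}$. A *time series* of length $n$ is a sequence $x=(x_1,\dots,x_n)$ of elements of $\mathbb R^d$. These sequences form a Euclidean space $\mathcal T_n$ with $\|x\|^2=\sum_i\|x_i\|^2$.

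**Definition 2.1.** A *warping path* of order $n\times m$ is a sequence of points of $[n]\times[m]$ that leads from $(1,1)$ to $(n,m)$ by steps $(1,0)$, $(0,1)$, and $(1,1)$. The set of these paths is $\mathcal P_{n,m}$.

A path never repeats a point, so $\mathcal P_{n,m}$ is finite. Its first coordinate takes every value in $[n]$.

**Definition 2.2.** The *DTW distance* of $x\in\mathcal T_n$ and $y\in\mathcal T_m$ is the non-negative number given by

$$\operatorname{dtw}^2(x,y)=\min_{p\in\mathcal P_{n,m}}\ \sum_{(i,j)\in p}\|x_i-y_j\|^2 .$$

### 2.2 Fréchet Functions

From now on, fix a length $n$ and a sample of $N\ge1$ time series $x^{(k)}\in\mathcal T_{n_k}$ of arbitrary lengths $n_k$.

**Definition 2.3.** The *Fréchet function* of the sample is

$$F:\mathcal T_n\to\mathbb R,\qquad F(x)=\frac1N\sum_{k=1}^N\operatorname{dtw}^2\big(x,x^{(k)}\big).$$

Its global minimizers are the *sample means*.

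As in [8], local minimizers are understood with respect to the Euclidean norm.

### 2.3 Related Work

Earlier arguments fall into three groups.

**Qualitative analysis of DBA.** Petitjean et al. [7] proved that a DBA update cannot increase $F$. The theorems reproved here are due to Schultz and Jain [8], as is the language of configurations and component functions. Our statements 3.3, 3.4, 4.1, and 4.2 contain those with the same numbers in their arXiv paper.

**Quantitative analysis of DBA.** The closest later work is by Brüning, Driemel, Ergür, and Röglin [1], who give two worst-case bounds on the number of iterations. Their Theorem 6 is unconditional and uses the Oleinik–Petrovsky–Thom–Milnor theorem. Their Theorem 8 assumes that different alignments have separated barycenters. Its proof essentially contains the case $s=1$ of our inequality. We do not reprove or improve their bounds.

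**Clustering and minima of convex functions.** Expanding a sum of squared distances by means of the centroid is the classical König–Huygens computation, a standard tool for $k$-means [3]. Termination by descent through finitely many states is the standard argument for Lloyd's algorithm [5, 9], and [8] uses it too. Local minimizers of sums of pointwise minima of convex functions can be described through the active pieces, see [10]. Proposition 3.4 is an instance of this principle.

Thus the ingredients are known. The simplification comes from stating the decrease along the whole segment from $z$ to $b$, so that one estimate proves both theorems.

## 3 Analytical Properties of the Sample Mean Problem

We first group the terms of $F$ by time point. We then state the inequality and its consequences for local minimizers.

### 3.1 Decomposition of the Fréchet Function

A *configuration* $\mathcal C=(p^{(1)},\dots,p^{(N)})$ selects one path $p^{(k)}\in\mathcal P_{n,n_k}$ for each sample time series. There are finitely many configurations.

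Given $\mathcal C$ and $i\in[n]$, let $S_i$ be the list with one entry $x^{(k)}_j$ for each pair $(k,j)$ such that $(i,j)\in p^{(k)}$. Equal entries are kept. Let $v_i$ be the length of $S_i$. Every path contributes at least one entry, so

$$v_i\ge N. \tag{1}$$

The *component function* of $\mathcal C$ is the average cost of its paths,

$$F_{\mathcal C}(x)=\frac1N\sum_{i=1}^n\sum_{y\in S_i}\|x_i-y\|^2 .$$

Since the $N$ paths can be chosen independently,

$$F(x)=\min_{\mathcal C}F_{\mathcal C}(x). \tag{2}$$

A configuration that attains this minimum is *optimal at $x$*. Equivalently, each of its paths attains the minimum in Definition 2.2.

**Definition 3.1.** The *barycenter* $b_{\mathcal C}\in\mathcal T_n$ of $\mathcal C$ has elements

$$(b_{\mathcal C})_i=\frac1{v_i}\sum_{y\in S_i}y .$$

Schultz and Jain write this average with matrices. The *warping matrix* $W^{(k)}$ is the $n\times n_k$ indicator matrix of $p^{(k)}$, and the *valence matrix* $V^{(k)}$ is the diagonal matrix of its row sums. Regard a time series as a matrix with one row per element. Then $\sum_kV^{(k)}=\operatorname{diag}(v_1,\dots,v_n)$, and row $i$ of $\sum_kW^{(k)}x^{(k)}$ is $\sum_{y\in S_i}y$. Hence

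$$b_{\mathcal C}=\Big(\sum_{k=1}^NV^{(k)}\Big)^{-1}\sum_{k=1}^NW^{(k)}x^{(k)}. \tag{3}$$

Equation (3) serves only to match our statements with theirs.

### 3.2 Descent Towards the Barycenter

**Lemma 3.2.** *Let $\mathcal C$ be optimal at $z\in\mathcal T_n$, and put $h=b_{\mathcal C}-z$. Then*

$$F(z+sh)\le F(z)-s\|h\|^2\qquad\text{for all } s\in[0,1].$$

So either $z$ is already the barycenter, or every step along the segment to the barycenter strictly improves on $z$.

### 3.3 Necessary and Sufficient Conditions of Optimality

By (3), the conditions of [8] on a time series $z$ and a configuration $\mathcal C$ read:

- **(C1)** $F(z)=F_{\mathcal C}(z)$, that is, $\mathcal C$ is optimal at $z$.
- **(C2)** $z=b_{\mathcal C}$.

**Theorem 3.3.** *Let $z$ be a local minimizer of $F$. Then some configuration satisfies (C1), and every configuration that satisfies (C1) also satisfies (C2).*

In this form the theorem has a converse.

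**Proposition 3.4.** *If $z=b_{\mathcal C}$ for every configuration $\mathcal C$ that is optimal at $z$, then $z$ is a strict local minimizer of $F$.*

The sufficient condition of [8] is the case of exactly one optimal configuration.

## 4 The Majorize-Minimize Mean Algorithm

Schultz and Jain formulate DBA as the majorize-minimize (MM) mean algorithm. By (3), their Algorithm 2 is the following procedure.

> **Algorithm 1 (MM, DBA).** Start from any $z^{(0)}\in\mathcal T_n$. For $t=1,2,\dots$:
>
> 1. *Majorization.* Choose any configuration $\mathcal C^{(t)}$ that is optimal at $z^{(t-1)}$.
> 2. *Minimization.* Set $z^{(t)}=b_{\mathcal C^{(t)}}$.
> 3. *Termination.* If $F(z^{(t)})=F(z^{(t-1)})$, return $z^{(t)}$.

The choice in step 1 may be random or depend on the history of the run. Let $B$ be the number of distinct barycenters, which is at most the number of configurations.

**Theorem 4.1.** *Every run of Algorithm 1 stops at some iteration $t\le B+1$. The output $z^{(t)}$ equals $z^{(t-1)}$ and satisfies (C1) and (C2) with the configuration $\mathcal C^{(t)}$.*

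**Corollary 4.2.** *If the configuration chosen in step 1 is a function of the current iterate, then further iterations leave the output unchanged.*

Theorem 4.1 is sometimes paraphrased as convergence to a local minimum [2, Section 2.2]. Ties can prevent this, just as they can for $k$-means [4, 9].

**Example 4.3.** Let $d=N=1$, $n=2$, $x^{(1)}=(0,2,3)$, and $z=(1,3)$. The five warping paths give:

| $S_1$ | $S_2$ | $F_{\mathcal C}(z)$ |
|---|---|---|
| 0, 2 | 3 | 2 |
| 0 | 2, 3 | 2 |
| 0, 2 | 2, 3 | 3 |
| 0, 2, 3 | 3 | 6 |
| 0 | 0, 2, 3 | 11 |

The first two configurations are optimal at $z$. The first has barycenter $z$, so Algorithm 1 can stop at $z$. The second has barycenter $(0,5/2)\ne z$, so $z$ is not a local minimizer by Theorem 3.3.

## 5 Comparison of Proofs

The table shows what replaces each part of the original argument.

| Task | Schultz and Jain [8] | This article |
|---|---|---|
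| Relate the update to $F$ | Embedding matrices, two matrix identities, a gradient formula, and uniqueness of the minimizer of $F_{\mathcal C}$ | One expanded square (Lemma 3.2) |
| Necessary conditions | A case distinction using convexity | Lemma 3.2 with small $s$ |
| Descent and correctness of the output | A point-to-set map, a descent function, and a separate analysis of the last step | Lemma 3.2 with $s=1$ |
| Termination | A chain of inequalities showing that configurations do not repeat | The updates lie in a finite set |
| Arbitrary lengths and dimension | An additional appendix | The same proof |

A direct transfer of the usual $k$-means reasoning has the same division of labor as [8]. It identifies the minimizer of $F_{\mathcal C}$, analyzes the stopping step, and uses convexity for local minimizers. Lemma 3.2 replaces these three arguments, and we never need to show that $b_{\mathcal C}$ minimizes $F_{\mathcal C}$. In contrast to the two worst-case bounds of [1], the proof needs neither real algebraic geometry nor a separation assumption.

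## 6 Conclusion

The necessary conditions of optimality and the finite convergence of DBA are the two ends of one estimate on the segment from a time series to its barycenter. The proofs use only that there are finitely many warping paths and that each visits every time point. They therefore remain valid if each $\mathcal P_{n,n_k}$ is replaced by a fixed non-empty subset, as happens under band or slope constraints.

## A Proofs

Sections A.1–A.3 prove both main theorems. Section A.4 proves the converse of Theorem 3.3, which neither theorem uses.

### A.1 Descent Towards the Barycenter: Proof of Lemma 3.2

By Definition 3.1, $\sum_{y\in S_i}(y-z_i)=v_ih_i$. Expanding the square therefore gives

$$\sum_{y\in S_i}\|z_i+sh_i-y\|^2=\sum_{y\in S_i}\|z_i-y\|^2-(2s-s^2)\,v_i\|h_i\|^2 .$$

For $s\in[0,1]$, inequality (1) yields $(2s-s^2)v_i\ge sN$. Sum over $i$ and divide by $N$. Using (2) on the left and optimality of $\mathcal C$ on the right, we obtain

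$$F(z+sh)\le F_{\mathcal C}(z+sh)\le F_{\mathcal C}(z)-s\|h\|^2=F(z)-s\|h\|^2.\qquad\blacksquare$$

### A.2 Necessary Conditions of Optimality: Proof of Theorem 3.3

The minimum in (2) is attained, so some configuration satisfies (C1). Let $\mathcal C$ be any such configuration, and put $h=b_{\mathcal C}-z$. For small $s>0$, local minimality and Lemma 3.2 give

$$F(z)\le F(z+sh)\le F(z)-s\|h\|^2 .$$

Hence $h=0$, which is (C2). $\blacksquare$

### A.3 Convergence of the MM Algorithm: Proof of Theorem 4.1 and Corollary 4.2

Lemma 3.2 with $s=1$ gives

$$F(z^{(t)})\le F(z^{(t-1)})-\|z^{(t)}-z^{(t-1)}\|^2. \tag{4}$$

If none of the first $t$ iterations stops the run, then (4) shows that $z^{(1)},\dots,z^{(t)}$ have strictly decreasing values of $F$. They are thus distinct barycenters, so $t\le B$. Hence the run stops by iteration $B+1$.

At the stopping iteration $t$, inequality (4) forces $z^{(t)}=z^{(t-1)}$. Step 1 now says that $\mathcal C^{(t)}$ is optimal at $z^{(t)}$, which is (C1), and step 2 is (C2).

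Under the hypothesis of the corollary, the equality $z^{(t)}=z^{(t-1)}$ makes every further iteration choose $\mathcal C^{(t)}$ again and reproduce $z^{(t)}$. $\blacksquare$

### A.4 Sufficient Conditions of Optimality: Proof of Proposition 3.4

If $\mathcal C$ is optimal at $z$, then $z=b_{\mathcal C}$ by hypothesis, so $\sum_{y\in S_i}(y-z_i)=0$ for all $i$. Expanding the square and using (1), we get for all $u\in\mathcal T_n$

$$F_{\mathcal C}(z+u)=F(z)+\frac1N\sum_{i=1}^n v_i\|u_i\|^2\ge F(z)+\|u\|^2 .$$

If $\mathcal C$ is not optimal at $z$, then $F_{\mathcal C}(z)>F(z)$, so the same lower bound holds for all small $u$ by continuity. Taking the minimum over the finitely many configurations gives $F(z+u)\ge F(z)+\|u\|^2$ for all small $u$. $\blacksquare$
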